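# Weak but correlated signals in high-dimensional regression: the exact recovery boundary and an adaptive rule that attains it

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** A weak but correlated (WBC) signal is a predictor with a small nonzero coefficient and a nonzero partial correlation with a strong signal. Li et al. (2018) stated a selection consistency theorem for these signals, assuming that the graph of the predictors has small components and can be recovered exactly. We give a necessary and sufficient condition for exact recovery of the WBC set, with sharp constants. The condition shows that evidence for a coefficient and evidence for an edge add in squares. Recovery is therefore possible when each is too faint to be found separately. We attain the boundary by cross-rank screening, a polynomial-time rule that needs no knowledge of the graph, the noise level or the numbers of weak signals and edges. The design may be sub-Gaussian, the graph may be connected, and the errors need only four moments. Below the boundary, the minimax probability of success tends to zero.

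**KEY WORDS:** adaptation, exact recovery, minimax lower bound, partial correlation, weak signal detection.

## 1 Introduction

Suppose that we observe $n$ independent copies of a pair $(\mathbf x,y)$ satisfying

$$y=\mathbf x^{\mathrm T}\boldsymbol\beta^*+\varepsilon. \tag{1}$$

Here $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$ is centered, with unknown covariance matrix $\boldsymbol\Sigma$ and precision matrix $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. The error $\varepsilon$ is independent of $\mathbf x$, with mean zero and unknown variance $\sigma^2>0$. The nonzero off-diagonal entries of $\boldsymbol\Omega$ define a graph on the predictors.

Li et al. (2018) proposed looking for weak signals among the neighbors of strong ones, and named these WBC signals. Their main result, Theorem 3.1 of that paper, asserts that covariance-insured screening (see also He et al., 2018) recovers the WBC set once the strong signals are known. It assumes that the strong signals lie in small connected components and that every edge can be found by thresholding. It does not say how large a WBC coefficient must be, although some lower bound is indispensable (Remark 3.5).

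Sharp results are available when the target is the whole support. In the Gaussian sequence model, recovering $w$ sparse signals requires $\sqrt{2\log p}+\sqrt{2\log w}$ standard errors (Butucea et al., 2018; see Gao and Stoev, 2020, for dependent errors). For isotropic regression, Ndaoud and Tsybakov (2020) obtained optimal rates, and Roy et al. (2022) obtained the threshold $\sqrt{2\log p}$ for very sparse signals. Correlated designs were treated by Jin et al. (2014), Ke et al. (2014) and Gao and Aragam (2025). Xiong et al. (2026) allow dense coefficients, but first recover each neighborhood under a minimum edge condition. In all these works, exact recovery needs at least order $\sqrt{\log p}$ standard errors.

The WBC set is the intersection of two supports. It is thus related to simultaneous signals in two independent studies, for which Bogomolov and Heller (2018) and Zhao and Nguyen (2020) control error rates and Zhao et al. (2017) give a global detection boundary. To our knowledge, the exact recovery boundary has not been determined in either setting.

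We determine it for WBC signals. Suppose that there are $k$ strong signals, at most $m$ edges joining them to other predictors, and at most $s$ weak signals, of which at most $w$ are WBC. Suppose that each WBC signal has an edge of at least $a$ standard errors and a coefficient of at least $b$ standard errors. Under the conditions of Section 3, and to first order, exact recovery is possible if and only if

$$\begin{aligned}
b&\ge\sqrt{2\log m}+\sqrt{2\log w},\\
a&\ge\sqrt{2\log (ks)}+\sqrt{2\log w},\\
\sqrt{a^2+b^2}&\ge\sqrt{2\log \{k(p-k)\}}+\sqrt{2\log w}.
\end{aligned}\tag{2}$$

The dimension $p$ enters only the last line, where the edge and the coefficient share its cost. We prove (2) as a special case of a boundary for general profiles of edge and coefficient strengths, all attained by the same rule.

Section 2 describes the rule and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. Proofs are collected in the Appendix.

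## 2 Methods

### 2.1 Notation

Put $L=\log(p\vee n)$ and $\ell(r)=\sqrt{2\log r}$ for $r\ge1$. Let $\mathbf e_j$ be the $j$th coordinate vector, and define

$$\boldsymbol\omega_j=\boldsymbol\Omega\mathbf e_j,\qquad U_j=\boldsymbol\omega_j^{\mathrm T}\mathbf x/\sqrt{\Omega_{jj}},\qquad \rho_{jl}=-\Omega_{jl}/\sqrt{\Omega_{jj}\Omega_{ll}}.$$

Then $EU_j^2=1$ and $EU_jU_l=-\rho_{jl}$. Let $v_{jl}^2=1\vee E(U_j^2U_l^2)$, which equals $1+2\rho_{jl}^2$ for a Gaussian design.

Limits are taken as $n\to\infty$ along arbitrary sequences of models. "With high probability" means with probability tending to one. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Defining signal strengths and the recovery region

As in Li et al. (2018), the strong set $\mathcal S_1$ consists of the indices with $|\beta_j^*|$ above a fixed multiple of $\sqrt{\log p/n}$. Write $k=|\mathcal S_1|\ge1$, $\mathcal J=\mathcal S_1^c$ and $q=p-k$. The target is

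$$\mathcal S_{\rm WBC}=\{j\in\mathcal J:\ \beta_j^*\ne0\text{ and }\Omega_{jl}\neq0\text{ for some }l\in\mathcal S_1\}.$$

For $j\in\mathcal J$ and $l\in\mathcal S_1$, define the edge and coefficient strengths

$$a_{jl}=\frac{\sqrt n\,|\rho_{jl}|}{v_{jl}},\qquad a_j=\max_{l\in\mathcal S_1}a_{jl},\qquad b_j=\frac{\sqrt n\,|\beta_j^*|}{\sigma\sqrt{\Omega_{jj}}}.$$

A *profile* is a pair of nonincreasing sequences $(\alpha_r)_{r\le kq}$ and $(\gamma_r)_{r\le q}$ in $[0,\infty]$. A model *obeys* the profile if, for every $r$, the $r$th largest $a_{jl}$ is at most $\alpha_r$ and the $r$th largest $b_j$ is at most $\gamma_r$. Every model obeys the profile formed by its own sorted strengths.

Given a profile and an integer $1\le w\le q$, the *recovery region* $\mathcal R$ is the set of $(a,b)\in[0,\infty)^2$ such that

$$\sqrt{(a-\alpha_r)_+^2+b^2}\ \ge\ \ell(r)+\ell(w)\qquad\text{for }1\le r\le kq, \tag{3}$$

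$$\sqrt{a^2+(b-\gamma_r)_+^2}\ \ge\ \ell(kr)+\ell(w)\qquad\text{for }1\le r\le q. \tag{4}$$

Condition (3) separates WBC signals from predictors with no coefficient. Condition (4) separates them from predictors with no edge to $\mathcal S_1$.

### 2.3 Cross-rank screening

The rule takes the strong set as input and has tuning parameters $\eta$, $h$ and $\lambda_n$.

**Step 1 (Pilot estimation).** Use the first $n_0=\lceil\eta n\rceil$ observations $(\mathbf X_0,\mathbf y_0)$, and put $\hat{\boldsymbol\Sigma}_0=\mathbf X_0^{\mathrm T}\mathbf X_0/n_0$. Compute the square-root Lasso (Belloni et al., 2011) and the CLIME columns (Cai et al., 2011):

$$\hat{\boldsymbol\beta}\in\arg\min_{\boldsymbol\beta}\big\{n_0^{-1/2}\|\mathbf y_0-\mathbf X_0\boldsymbol\beta\|_2+\lambda_n\|\boldsymbol\beta\|_1\big\},$$

$$\hat{\boldsymbol\omega}_j\in\arg\min_{\mathbf u}\big\{\|\mathbf u\|_1:\|\hat{\boldsymbol\Sigma}_0\mathbf u-\mathbf e_j\|_\infty\le\lambda_n\big\}.$$

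**Step 2 (Two scores).** Let $\mathbb E_N$ denote the average over the other $N=n-n_0$ observations. With $W_j=\hat{\boldsymbol\omega}_j^{\mathrm T}\mathbf x$ and $\hat\varepsilon=y-\mathbf x^{\mathrm T}\hat{\boldsymbol\beta}$, put

$$\tilde\Omega_{jl}=\mathbf e_l^{\mathrm T}\hat{\boldsymbol\omega}_j+\mathbf e_j^{\mathrm T}\hat{\boldsymbol\omega}_l-\mathbb E_N(W_jW_l),\qquad \tilde\beta_j=\hat\beta_j+\mathbb E_N(W_j\hat\varepsilon),$$

$$A_j=\max_{l\in\mathcal S_1}\frac{\sqrt N\,|\tilde\Omega_{jl}|}{\{(\mathbb E_NW_j^2\,\mathbb E_NW_l^2)\vee\mathbb E_N(W_j^2W_l^2)\}^{1/2}},\qquad B_j=\frac{\sqrt N\,|\tilde\beta_j|}{(\mathbb E_NW_j^2\,\mathbb E_N\hat\varepsilon^2)^{1/2}}.$$

**Step 3 (Cross-ranking).** Define the slightly inflated ranks

$$R_j^A=\#\{i\in\mathcal J:A_i\ge(1-\eta)A_j\},\qquad R_j^B=\#\{i\in\mathcal J:B_i\ge(1-\eta)B_j\}.$$

Test each score at a level set by the rank of the other:

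$$\hat{\mathcal S}_{\rm WBC}=\big\{j\in\mathcal J:\ B_j>(1+\eta)\ell(R_j^A)+h,\ \ A_j>(1+\eta)\ell(kR_j^B)+h\big\}. \tag{5}$$

If any quantity is undefined, return the empty set.

Step 2 uses the debiased estimators of Zhang and Zhang (2014) and Janková and van de Geer (2015), with sample splitting as in Ndaoud and Tsybakov (2020). Weighting tests by the rank of an independent statistic appears in Ionita-Laza et al. (2007), and letting two studies screen for each other appears in Bogomolov and Heller (2018). Our contribution is to show that the two-way rule (5) is optimal. In our setting both scores come from the same observations and are dependent, which Lemma 6.3 addresses.

### 2.4 Selection of tuning parameters

Fix $\eta\in(0,1/10]$, which sets the relative margin to the boundary. Let $h\to\infty$ arbitrarily slowly, with $h\le\sqrt L$. Take $\lambda_n=C_\kappa\sqrt{L/n_0}$, where $C_\kappa$ is a large constant depending only on $\kappa$ in (C1) below. None of these choices involves the profile or $w$.

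Write $\boldsymbol\Delta_0=\boldsymbol\beta^*-\hat{\boldsymbol\beta}$ and $\boldsymbol\Delta_j=\hat{\boldsymbol\omega}_j-\boldsymbol\omega_j$, and let

$$\nu_1=\max_{j\in\mathcal J}\|\boldsymbol\Delta_j\|_2,\qquad \nu_2=(\|\boldsymbol\Delta_0\|_2/\sigma)\vee\max_{l\in\mathcal S_1}\|\boldsymbol\Delta_l\|_2.$$

The following rates are standard.

**Lemma 2.1.** *Assume (C1). Suppose that $\|\boldsymbol\omega_j\|_0\le d$ on $\mathcal J$, that $\|\boldsymbol\omega_l\|_0\le D$ on $\mathcal S_1$, that $\|\boldsymbol\beta^*\|_0\le D$, and that $(d\vee D)L=o(n)$. Then $\nu_1=O_P(\sqrt{dL/n})$ and $\nu_2=O_P(\sqrt{DL/n})$. The bound on $\boldsymbol\Delta_0$ does not use sparsity of $\boldsymbol\Omega$.*

## 3 Asymptotic properties

We use the following conditions, with $\kappa\ge3$ fixed.

**(C1)** $E\varepsilon^4\le\kappa\sigma^4$, $\lambda_{\min}(\boldsymbol\Sigma)\ge1/\kappa$, and $E\exp(\mathbf u^{\mathrm T}\mathbf x)\le\exp(\kappa\|\mathbf u\|_2^2/2)$ for all $\mathbf u$.

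**(C2)** $L^3=o(n)$.

**(C3)** $\sqrt L(\nu_1+\nu_2)+\sqrt n\,\nu_1\nu_2\to0$ in probability.

Condition (C1) is the distributional setting of Li et al. (2018), and (C2) is the usual moderate deviation range. By Lemma 2.1, (C3) holds when $dDL^2=o(n)$. Any other pilots computed from the first subsample may be used if they satisfy (C3). There is no condition on component sizes, no faithfulness condition and no minimum size for the edges of the graph.

**Theorem 3.1.** *Assume (C1)–(C3).*

*(a) Whatever the signal strengths, $P(\hat{\mathcal S}_{\rm WBC}\subseteq\mathcal S_{\rm WBC})\to1$.*

*(b) Let the model obey a profile, and let $\mathcal T\subseteq\mathcal S_{\rm WBC}$ be nonrandom with $|\mathcal T|\le w$. Suppose that $(a_j,b_j)\in(1+10\eta)\mathcal R$ for all $j\in\mathcal T$ and that $\min_{j\in\mathcal T}(a_j\wedge b_j)/h\to\infty$. Then $P(\mathcal T\subseteq\hat{\mathcal S}_{\rm WBC})\to1$.*

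*In particular, suppose that (b) applies to $\mathcal T=\mathcal S_{\rm WBC}$ and that the rule is run with an estimate $\hat{\mathcal S}_1$ satisfying $\liminf P(\hat{\mathcal S}_1=\mathcal S_1)>0$. Then*

$$P(\hat{\mathcal S}_{\rm WBC}=\mathcal S_{\rm WBC}\mid\hat{\mathcal S}_1=\mathcal S_1)\to1.$$

We next show that $\mathcal R$ cannot be enlarged. Take a profile with $\alpha_r=0$ for $r>m$ and $\gamma_r=0$ for $r>s$, where $m,s<q$, and take $d\ge2$. Let $\Theta(a,b)$ be the class of models that satisfy (C1), obey the profile, and have

- $\mathcal S_1=\{1,\dots,k\}$ and $\|\boldsymbol\omega_j\|_0\le d$ for $j\in\mathcal J$;
- $|\mathcal S_{\rm WBC}|\le w$, with $a_j\ge a$ and $b_j\ge b$ for $j\in\mathcal S_{\rm WBC}$.

**Theorem 3.2.** *Assume (C2) and $d(k+m+s)L^2=o(n)$. Fix $\tau\in(0,1]$.*

*(a) If $(a,b)\in(1+\tau)\mathcal R$ and $a\wedge b\to\infty$, then rule (5) with $\eta=\tau/10$ and $h=o(a\wedge b)$ satisfies*

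$$\inf_{\Theta(a,b)}P(\hat{\mathcal S}_{\rm WBC}=\mathcal S_{\rm WBC})\to1.$$

*(b) Suppose that $a\wedge b\ge1$ and $ma^2=o(n)$. Suppose also that $\alpha_{r_0}\ge(1+\tau)a$ and $\gamma_{r_0}\ge(1+\tau)b$ for some $r_0\ge w$ with $r_0\to\infty$. If $(1+\tau)(a,b)\notin\mathcal R$, then*

$$\sup_{\hat{\mathcal S}}\ \inf_{\Theta(a,b)}P(\hat{\mathcal S}=\mathcal S_{\rm WBC})\to0,$$

*where the supremum is over all estimators.*

The condition on $r_0$ says that the profile leaves room for the WBC signals and for a growing number of competitors. The condition $ma^2=o(n)$ is automatic when $a=O(\sqrt L)$.

**Corollary 3.3.** *Suppose that the profile restricts only the counts, so that $\alpha_r=\infty$ for $r\le m$ and $\gamma_r=\infty$ for $r\le s$. Let $w\le m\wedge s$ and $m\wedge s\to\infty$. Then Theorem 3.2 holds with $\mathcal R$ given by (2), and the condition on $r_0$ is automatic.*

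In the block setting of Li et al. (2018), the components may be too dense for (C3), and $p$ may be too large for (C2). There, however, the graph can be recovered, and only the first line of (2) is needed.

**Proposition 3.4.** *Assume (C1) and their conditions (A6)–(A7). That is, for given $\xi\in(0,1)$ and $C_0>0$, the components meeting $\mathcal S_1$ have size $O(n^\xi)$, while $|\Sigma_{jl}|\ge C_0n^{(\xi-1)/2}$ on edges and $|\Sigma_{jl}|=o(n^{(\xi-1)/2})$ uniformly on non-edges. Assume also that $L=o(n^\xi)$ and $\|\boldsymbol\beta^*\|_0L=o(n)$.*

*Let $\mathcal S_1$ have $m_0$ neighbors in $\mathcal J$, and let $1\vee|\mathcal S_{\rm WBC}|\le w\le m_0$. For fixed $\tau\in(0,1]$ and $h\to\infty$ with $h\le\sqrt{\log n}$, a polynomial-time rule given $\mathcal S_1$ recovers $\mathcal S_{\rm WBC}$ with high probability whenever*

$$\min_{j\in\mathcal S_{\rm WBC}}b_j\ge(1+\tau)\{\ell(m_0)+\ell(w)+2h\}.$$

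**Remark 3.5.** The theorem of Li et al. (2018) cannot hold without a signal strength condition. Let the predictors and the error be standard normal, with $X_1,X_2,X_3$ jointly normal with pairwise correlation $1/2$ and everything else independent. The vectors $\boldsymbol\beta^*=(1,1/n,0,0,\dots)$ and $\boldsymbol\beta^*=(1,0,1/n,0,\dots)$ both satisfy its assumptions and have different WBC sets. The Kullback–Leibler divergence between the two samples is $1/(2n)$, so no estimator is consistent under both.

## 4 Examples

The examples assume the growth conditions of Theorem 3.2.

**Example 1 (Neither score suffices).** In Corollary 3.3, let $k,m,s=p^{o(1)}$, $a^2=2\bar a\log p$ and $b^2=2\bar b\log p$, with fixed $\bar a,\bar b>0$. The boundary is

$$\bar a+\bar b=1.$$

By comparison, support recovery under an isotropic design has boundary $\bar b=1$ (Roy et al., 2022), and an edge needs $\bar a\ge1$ to reach the Bonferroni level. Both $\bar a$ and $\bar b$ are proportional to $n$. When they are equal, cross-rank screening needs half the sample size of either separate task.

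**Example 2 (Visible edges).** If $a\ge\ell(kq)+\ell(w)$, only the first line of (2) remains, and the coefficient threshold is

$$\sigma\sqrt{\Omega_{jj}/n}\,\big(\sqrt{2\log m}+\sqrt{2\log w}\big).$$

For $\log p\asymp n^{1/4}$ and $m\asymp\log n$, this has order $\sqrt{\log\log n/n}$, whereas $\sqrt{\log p/n}\asymp n^{-3/8}$.

**Example 3 (A connected graph).** For a stationary Gaussian AR(1) design with fixed nonzero correlation, the graph is a single component of size $p$. The component condition of Li et al. (2018) then fails for $p\ge n$. Theorem 3.1 applies with $d=3$ whenever (C2) holds and $\|\boldsymbol\beta^*\|_0L^2=o(n)$.

## 5 Discussion

Recovering the graph first is unnecessary and can waste observations. An edge too faint to be declared significant still improves the rank of its predictor, and this lowers the multiplicity cost of testing the coefficient. Theorem 3.2 shows that (5) extracts the full first-order benefit.

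The boundary is minimax over $\Theta(a,b)$, so a particular $\boldsymbol\Omega$ may permit more. We do not claim that (C2) and (C3) are necessary, and the results are asymptotic. Second-order terms, and weak signals numerous enough to inflate the residual variance, are not treated.

## 6 Appendix

Constants may depend on $\kappa$ and $\eta$, inequalities are asserted for large $n$, and $\delta_n$ denotes a deterministic sequence tending to zero.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $V_i$ are independent and $\sum_iE|V_i|^r\le r!\,\upsilon c_*^{r-2}/2$ for all integers $r\ge2$, then

$$P\Big(\Big|\sum_i(V_i-EV_i)\Big|>\sqrt{2\upsilon u}+c_*u\Big)\le2e^{-u}. \tag{6}$$

Let $\mathbf H=\mathbb E_N(\mathbf x\mathbf x^{\mathrm T})-\boldsymbol\Sigma$. For any $M$ pairs of unit vectors $(\mathbf u,\mathbf u')$ independent of the second subsample, with $\log M=o(n)$, and any function $g$,

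$$\begin{aligned}\max\sqrt N|\mathbf u^{\mathrm T}\mathbf H\mathbf u'|&=O_P\{\ell(2M)\},\\ \max\sqrt N|\mathbf u^{\mathrm T}\mathbb E_N\{\mathbf xg(\varepsilon)\}|&=O_P\big\{\ell(2M)\sqrt{Eg(\varepsilon)^2}\big\}.\end{aligned} \tag{7}$$

The first bound follows from (6). The second follows from the sub-Gaussian tail bound given the errors and Markov's inequality for $\mathbb E_Ng(\varepsilon)^2$.

**Proof of Lemma 2.1.** By Rudelson and Zhou (2013), under (C1) and $(d\vee D)L=o(n)$ the following holds with high probability: $\mathbf u^{\mathrm T}\hat{\boldsymbol\Sigma}_0\mathbf u\ge c\|\mathbf u\|_2^2$ whenever $\|\mathbf u_{\mathcal S^c}\|_1\le3\|\mathbf u_{\mathcal S}\|_1$ for some $|\mathcal S|\le d\vee D$.

By (6), every $\boldsymbol\omega_j$ is feasible with high probability. Then $\|\hat{\boldsymbol\omega}_j\|_1\le\|\boldsymbol\omega_j\|_1$, so $\boldsymbol\Delta_j$ lies in this cone and

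$$c\|\boldsymbol\Delta_j\|_2^2\le2\lambda_n\|\boldsymbol\Delta_j\|_1\le4\lambda_n\|\boldsymbol\omega_j\|_0^{1/2}\|\boldsymbol\Delta_j\|_2.$$

Let $\boldsymbol\varepsilon_0$ be the pilot error vector and $\sigma_0=\|\boldsymbol\varepsilon_0\|_2/\sqrt{n_0}=O_P(\sigma)$. Conditioning on $\boldsymbol\varepsilon_0$ gives $\|\mathbf X_0^{\mathrm T}\boldsymbol\varepsilon_0\|_\infty/n_0\le\lambda_n\sigma_0/2$ with high probability. Convexity of the loss and optimality of $\hat{\boldsymbol\beta}$ then put $\boldsymbol\Delta_0$ in the cone, so $\|\boldsymbol\Delta_0\|_1\le4\sqrt D\|\boldsymbol\Delta_0\|_2$. The loss at $\hat{\boldsymbol\beta}$ is at most $\sigma_0+\lambda_n\|\boldsymbol\Delta_0\|_1$. Squaring gives

$$c\|\boldsymbol\Delta_0\|_2^2\le3\lambda_n\sigma_0\|\boldsymbol\Delta_0\|_1+\lambda_n^2\|\boldsymbol\Delta_0\|_1^2.$$

The result follows because $\lambda_n^2D\to0$. □

We now introduce idealized scores. Let $\bar\varepsilon$ be $(\varepsilon/\sigma)1\{|\varepsilon|\le\sigma n^{1/6}\}$ minus its mean. Then

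$$|\bar\varepsilon|\le2n^{1/6},\quad E\bar\varepsilon^2\le1,\quad E\bar\varepsilon^4\le C,\quad E(\varepsilon/\sigma-\bar\varepsilon)^2\le\kappa n^{-1/3}.$$

Put $V_{jl}=(U_jU_l+\rho_{jl})/v_{jl}$, $\chi_{jl}=\sqrt N\,\mathbb E_NV_{jl}$ and $\zeta_j=\sqrt N\,\mathbb E_N(U_j\bar\varepsilon)$. Define

$$A_j^*=\max_{l\in\mathcal S_1}\Big|\frac{\sqrt N\rho_{jl}}{v_{jl}}+\chi_{jl}\Big|,\qquad B_j^*=\Big|\frac{\sqrt N\beta_j^*}{\sigma\sqrt{\Omega_{jj}}}+\zeta_j\Big|.$$

**Lemma 6.1.** *Under (C1)–(C3), with high probability, for all $j\in\mathcal J$,*

$$|A_j-A_j^*|\le\delta_n(1+A_j^*),\qquad|B_j-B_j^*|\le\delta_n(1+B_j^*).$$

*Proof.* Since $\boldsymbol\Sigma\boldsymbol\omega_j=\mathbf e_j$,

$$\tilde\Omega_{jl}=\Omega_{jl}-\boldsymbol\omega_j^{\mathrm T}\mathbf H\boldsymbol\omega_l-\big\{\boldsymbol\Delta_j^{\mathrm T}\boldsymbol\Sigma\boldsymbol\Delta_l+\boldsymbol\Delta_j^{\mathrm T}\mathbf H\hat{\boldsymbol\omega}_l+\boldsymbol\omega_j^{\mathrm T}\mathbf H\boldsymbol\Delta_l\big\},$$

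$$\tilde\beta_j=\beta_j^*+\boldsymbol\omega_j^{\mathrm T}\mathbb E_N(\mathbf x\varepsilon)+\big\{\boldsymbol\Delta_j^{\mathrm T}\boldsymbol\Sigma\boldsymbol\Delta_0+\hat{\boldsymbol\omega}_j^{\mathrm T}\mathbf H\boldsymbol\Delta_0+\boldsymbol\Delta_j^{\mathrm T}\mathbb E_N(\mathbf x\varepsilon)\big\}. \tag{8}$$

By (7) and (C3), the terms in braces are uniformly $o_P(n^{-1/2})$ and $o_P(\sigma n^{-1/2})$, respectively. By (7) and (C2), replacing $\varepsilon/\sigma$ by $\bar\varepsilon$ changes the standardized leading term by $O_P(\sqrt L\,n^{-1/6})=o_P(1)$. Also,

$$\Omega_{jl}-\boldsymbol\omega_j^{\mathrm T}\mathbf H\boldsymbol\omega_l=-\sqrt{\Omega_{jj}\Omega_{ll}}\,(\rho_{jl}+v_{jl}\chi_{jl}/\sqrt N).$$

It remains to treat the denominators, conditionally on the pilots. Chebyshev's and Markov's inequalities give $\mathbb E_N\hat\varepsilon^2/\sigma^2\to1$ in probability, and (7) gives $\mathbb E_NW_j^2=\Omega_{jj}+o_P(1)$ uniformly.

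Truncating $W_j^2W_l^2$ at $CL^2$ changes no observation with high probability, and changes each mean by $O(L^{-2})$. By (6), $\mathbb E_N(W_j^2W_l^2)$ is therefore uniformly within $O_P(\sqrt{L/n}+L^3/n+L^{-2})$ of its conditional mean. That mean is $\Omega_{jj}\Omega_{ll}E(U_j^2U_l^2)+O_P(\nu_1+\nu_2)$. Since $\Omega_{jj}\ge1/\kappa$ and $v_{jl}\ge1$, all denominators are uniformly consistent in ratio. □

**Lemma 6.2.** *There is $\delta_n\to0$ such that the following holds with $\psi(t)=\exp\{-(1-\delta_n)t^2/2\}$.*

*(a) Assume (C1). For a unit vector $(c_1,c_2)$, let $V=c_1V_{jl}+c_2U_j\bar\varepsilon$. For $0\le t\le n^{1/6}$,*

$$P(c_1\chi_{jl}+c_2\zeta_j>t)\le e^{-t^2}\big(Ee^{tV/\sqrt N}\big)^N\le\psi(t).$$

*(b) Assume also (C2). On a high-probability event determined by the design $\mathbf X$, we have $P(|\zeta_j|>t\mid\mathbf X)\le2\psi(t)$ for all $j$ and $0\le t\le5\sqrt L$.*

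*Proof.* (a) The two summands of $V$ are centered and uncorrelated, so $EV^2\le1$. For $|\lambda|\le n^{-1/6}$, Hölder's inequality gives

$$E|V|^3e^{|\lambda V|}\le(EV^4)^{3/4}(Ee^{4|\lambda V|})^{1/4}\le C.$$

Hence $Ee^{\lambda V}\le\exp(\lambda^2/2+C|\lambda|^3)$. Take $\lambda=t/\sqrt N$ and apply Markov's inequality.

(b) With high probability, all observed $|U_j|$ are at most $C\sqrt L$ and $\max_j\mathbb E_NU_j^2\le1+o(1)$. Apply (6) given $\mathbf X$, with $\upsilon=1+o(1)$ and $c_*=C\sqrt L\,n^{-1/3}$. For $u\le13L$, (C2) gives $c_*u=o(\sqrt u)$ uniformly. □

The next lemma says that selecting the $r$ largest coefficient scores costs the edge noise no more than selecting $r$ fixed indices. Its proof combines Cramér's exponential tilting with a maximal coupling. Let $\pi_j^A$ and $\pi_j^B$ be the positions of $j$ when $A^*$ and $B^*$ are sorted decreasingly, with ties broken by index. Put

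$$Q_j=\#\{i\in\mathcal J:B_i^*\ge B_j^*-1\}.$$

**Lemma 6.3.** *Assume (C1) and (C2). On a high-probability event determined by the error vector $\boldsymbol\varepsilon$, for all $r\ge1$ and $0\le t\le5\sqrt L$,*

$$P\big(|\chi_{jl}|>t\text{ and }Q_j\le r\text{ for some }j\in\mathcal J,\ l\in\mathcal S_1\ \big|\ \boldsymbol\varepsilon\big)\le4kr\,\psi(t).$$

*Proof.* By Chebyshev's inequality, $\sqrt N|\mathbb E_N\bar\varepsilon|\le\sqrt L$ and $\mathbb E_N\bar\varepsilon^2\le2$ with high probability. Condition on such errors throughout.

Fix $j$, $l$ and a sign. Put $\lambda=\pm t/\sqrt N$ and $f=e^{\lambda V_{jl}}/Ee^{\lambda V_{jl}}$. Let $P'$ make the $N$ design rows independent, each with density $f$ relative to its original law. A change of measure and Lemma 6.2(a) give

$$P(\pm\chi_{jl}>t,\ Q_j\le r)\le\psi(t)\,P'(Q_j\le r). \tag{9}$$

Couple each original row $\mathbf x$ maximally with a tilted row $\mathbf x'$, independently across rows. On $\{\mathbf x\ne\mathbf x'\}$, their subdensities are $(1-f)_+$ and $(f-1)_+$. We have $E(f-1)^2\le Ee^{2\lambda V_{jl}}-1\le C\lambda^2$. By the Cauchy–Schwarz inequality, for every $i$ and every integer $g\ge1$,

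$$E|U_i(\mathbf x')-U_i(\mathbf x)|^g\le2^{g-1}E\big(|U_i|^g|f-1|\big)\le|\lambda|\,g!\,C^g.$$

Thus $\zeta_i'-\zeta_i=\sqrt N\,\mathbb E_N[\bar\varepsilon\{U_i(\mathbf x')-U_i(\mathbf x)\}]$ has mean $O(|\lambda|\sqrt L)$, and (6) applies with $\upsilon=C|\lambda|$ and $c_*=Cn^{-1/3}$. Take $u=3L$. With probability at least $1-1/p$,

$$\max_i|\zeta_i'-\zeta_i|\le C\big(|\lambda|\sqrt L+\sqrt{|\lambda|L}+Ln^{-1/3}\big)\le1/2,$$

where the last step uses (C2).

On this event, $B_i^*\ge B_j^*$ implies $B_i^{*\prime}\ge B_j^{*\prime}-1$, so $\pi_j^B\le Q_j'$. Therefore $P'(Q_j\le r)\le P(\pi_j^B\le r)+1/p$. Since $\sum_jP(\pi_j^B\le r)\le r$, summing (9) over $j$, $l$ and the sign gives at most $2k(r+1)\psi(t)$. □

**Proof of Theorem 3.1.** We work on the event of Lemma 6.1.

*Part (a).* Put $t(r)=(1+\eta/2)\ell(r)+h/2$. For $r\le kq$,

$$t(r)\le5\sqrt L,\qquad\psi(t(r))\le r^{-1-\eta/2}e^{-h^2/10}.$$

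A selected index $j$ has $A_j,B_j>h\to\infty$. Hence $B_i^*\ge B_j^*-1$ implies $B_i\ge(1-\eta)B_j$, and likewise for the edge scores. Thus $R_j^B\ge Q_j$ and $R_j^A\ge\pi_j^A$, and (5) yields

$$B_j^*>t(\pi_j^A),\qquad A_j^*>t(kQ_j).$$

If $\beta_j^*=0$, then $B_j^*=|\zeta_j|$. The ranks $\pi^A$ depend only on $\mathbf X$. By Lemma 6.2(b), the probability of selecting any such index is at most $o(1)+2\sum_{r\le q}\psi(t(r))$, which tends to zero.

If $j$ has no edge to $\mathcal S_1$, then $A_j^*=\max_l|\chi_{jl}|$. Split according to $2^g\le Q_j<2^{g+1}$ and apply Lemma 6.3. The probability of selecting any such index is at most

$$o(1)+\sum_{g\ge0:\,2^g\le q}8k2^g\,\psi(t(k2^g))\le o(1)+Ce^{-h^2/10}\to0.$$

*Part (b).* Put $\theta=1+\eta$. List the variables $\chi_{jl}$ as $\chi_{(r)}$ in decreasing order of the nonrandom strengths $a_{jl}$. List the $\zeta_j$ as $\zeta_{(r)}$ in decreasing order of $b_j$. By Lemma 6.2(a), all are bounded by $5\sqrt L$ with high probability. For any one of them, say $Z$, integrating the tail bound gives

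$$E\big[e^{Z^2/(2\theta)}1\{|Z|\le5\sqrt L\}\big]\le C.$$

By Markov's inequality, with high probability,

$$\sum_rr^{-\theta}e^{\chi_{(r)}^2/(2\theta)}\le h,\qquad\sum_rr^{-\theta}e^{\zeta_{(r)}^2/(2\theta)}\le h. \tag{10}$$

For $j\in\mathcal T$, let $l(j)$ attain $a_j$. Choose finitely many unit vectors $\mathbf c$ such that $\|\mathbf z\|_2\le\theta^{1/2}\max_{\mathbf c}\mathbf c^{\mathrm T}\mathbf z$ on $\mathbb R^2$. By Lemma 6.2(a) and a union bound, with probability at least $1-Ce^{-h^2/4}$,

$$\max_{j\in\mathcal T}\|(\chi_{jl(j)},\zeta_j)\|_2\le\theta\ell(w)+h. \tag{11}$$

The rest of the argument is deterministic and uniform over $\mathcal T$. Fix $j\in\mathcal T$ and put $(a,b)=(a_j,b_j)/(1+10\eta)\in\mathcal R$. Since $\alpha_1\ge a$ and $\gamma_1\ge b$, (3) and (4) at $r=1$ give $a\wedge b\ge\ell(w)$. Also $h<\eta(a\wedge b)$.

By (11), there is $\mathbf z\in[0,\infty)^2$ with $\|\mathbf z\|_2\le\ell(w)$ such that $|\chi_{jl(j)}|\le z_1+2\eta a$ and $|\zeta_j|\le z_2+2\eta b$. Put $\tilde a=a-z_1\ge0$ and $\tilde b=b-z_2\ge0$. The left sides of (3) and (4) are 1-Lipschitz in $(a,b)$, so for every admissible $r$,

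$$(\tilde a-\alpha_r)_+^2+\tilde b^2\ge2\log r,\qquad\tilde a^2+(\tilde b-\gamma_r)_+^2\ge2\log(kr). \tag{12}$$

Since $\sqrt{N/n}\,(1+10\eta)\ge1+8\eta$, we have $A_j^*\ge\tilde a+6\eta a$ and $B_j^*\ge\tilde b+6\eta b$. Hence

$$A_j\ge\tilde a+5\eta a,\qquad B_j\ge\tilde b+5\eta b. \tag{13}$$

Every $i$ counted in $R_j^A$ has $A_i\ge\tilde a+3\eta a$, and so $A_i^*\ge\theta\tilde a$. Some pair $(i,l)$, in position $r$ say, therefore has $|\chi_{(r)}|\ge\theta(\tilde a-\alpha_r)_+$. By (12), this pair contributes at least $e^{-\theta\tilde b^2/2}$ to the first sum in (10). In the same way, every $i$ counted in $R_j^B$ contributes at least $k^\theta e^{-\theta\tilde a^2/2}$ to the second sum. It follows that

$$R_j^A\le he^{\theta\tilde b^2/2},\qquad kR_j^B\le he^{\theta\tilde a^2/2}.$$

Using (13),

$$\theta\ell(R_j^A)+h\le\theta^{3/2}\tilde b+\theta\ell(h)+h\le\tilde b+2\eta b+3h<B_j.$$

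The same calculation gives $\theta\ell(kR_j^B)+h<A_j$, so $j$ is selected.

Finally, on $\{\hat{\mathcal S}_1=\mathcal S_1\}$ the rule run with $\hat{\mathcal S}_1$ is the rule just analyzed. Its conditional error probability is at most $o(1)/P(\hat{\mathcal S}_1=\mathcal S_1)$. □

The lower bound uses one fact about Gaussian extremes.

**Lemma 6.4.** *Let $Z_{jl}$ and $Y_j$, for $j\le M$ and $l\le K$, be independent standard normal variables. Let $z_1,z_2\ge0$ satisfy $z_2\le\ell(M)$ and $z_1^2+z_2^2\le\ell(KM)^2$. Then some random pair $(j,l)$ has $Z_{jl}\ge z_1-O_P(1)$ and $Y_j\ge z_2-O_P(1)$, uniformly in all parameters.*

*Proof.* The maximum of $M'$ independent standard normals is $\ell(M')+O_P(1)$, uniformly in $M'\ge1$. Put $M_1=\lfloor e^{z_2^2/2}\rfloor$ and form $\lfloor M/M_1\rfloor$ disjoint groups of $M_1$ indices. In each group, keep the index with the largest $Y_j$. Among the kept indices, choose the largest $Z_{jl}$.

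By independence, the chosen $Y_j$ is distributed as a maximum of $M_1$ normals. The chosen $Z_{jl}$ is a maximum of $K\lfloor M/M_1\rfloor\ge e^{z_1^2/2}/2$ normals. □

**Proof of Theorem 3.2.** Part (a) follows from Theorem 3.1 and Lemma 2.1 with $D=k+m+s$, because $\mathcal R$ is closed under increasing either coordinate.

For (b), it suffices to prove the limit along a further subsequence of any subsequence. We use the familiar device of exchanging one signal with one competitor.

*Step 1: choice of competitors.* Put $a'=a\{1-(m+2)a^2/n\}^{-1/2}=(1+o(1))a$. One of (3) and (4) fails for $(1+\tau)(a,b)$ at some $r$. We may take $r\ge r_0$, since a failure at a smaller index implies one at $r_0$. If (3) fails with $\alpha_r=0$, then (4) fails at $r=q$. We can therefore make one of two choices.

- If (3) fails with $\alpha_r>0$, set $K=1$ and $(t_1,t_2)=(\alpha_r\wedge a',0)$.
- If (4) fails, set $K=k$ and $(t_1,t_2)=(0,\gamma_r\wedge b)$.

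In both cases $r\le q$. Put $\boldsymbol\mu=(a'-t_1,b-t_2)$, $\mu=\|\boldsymbol\mu\|_2$ and $\Lambda=\ell(Kr)+\ell(w)$. Since $(uz-t)_+\le u(z-t)_+$ for $0\le u\le1$ and $t\ge0$, the failed inequality gives

$$\mu\ge1,\qquad\limsup\mu/\Lambda<1,\qquad\Lambda\to\infty,\qquad\Lambda\le4\sqrt L. \tag{14}$$

Along a subsequence, we may assume that one of the following holds:

- (i) $K=1$;
- (ii) $\mu_2=0$;
- (iii) $K\ge2$ and $\ell(K)+\ell(w)\le(1+o(1))\mu_1$.

Indeed, if $K\ge2$ and $a'/\{\ell(K)+\ell(w)\}$ has a limit below one, replace $(r,t_2)$ by $(r_0,b)$. This preserves (14) and gives (ii).

*Step 2: the prior.* Fix $\mathcal I\subseteq\mathcal J$ of size $r$. Draw $\mathcal W$ uniformly among its subsets of size $w_0=\lceil w/2\rceil$. Independently draw labels $l_j$ uniformly from $\{1,\dots,K\}$. For $j\in\mathcal J$, let

$$\sqrt n\,(\phi_j,\beta_j^*)=\begin{cases}(a',b),&j\in\mathcal W,\\(t_1,t_2),&j\in\mathcal I\setminus\mathcal W,\\(0,0),&j\notin\mathcal I,\end{cases}\qquad X_j=\phi_jX_{l_j}+G_j.$$

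Here $X_1,\dots,X_k$, the $G_j$ and $\varepsilon$ are independent standard normal variables. Give the strong coefficients fixed large values. If necessary, multiply $y$ by a known constant to put the other coefficients below the cutoff defining $\mathcal S_1$. This changes neither the strengths nor the statistical problem.

For $j\in\mathcal J$, we have $\Omega_{jj}=1$, and the only possible edge is $\Omega_{jl_j}=-\phi_j$. Moreover,

$$a_j^2=\frac{n\phi_j^2}{\Omega_{l_jl_j}+2\phi_j^2},\qquad1\le\Omega_{l_jl_j}\le1+\frac{ma'^2}{n}.$$

Thus $a\le a_j\le a'$ on $\mathcal W$, and $a_j\le t_1$ on $\mathcal I\setminus\mathcal W$. Also $\|\boldsymbol\Sigma-\mathbf I\|\to0$ in operator norm, since $\sum_j\phi_j^2\to0$. Every such model lies in $\Theta(a,b)$. Because $t_1t_2=0$, its WBC set is $\mathcal W$.

*Step 3: exchange ratios.* Write $\mathbf x_j$, $\mathbf g_j$ and $\boldsymbol\varepsilon$ for the sample columns. Put $\mathbf E=(\mathbf x_1,\dots,\mathbf x_K,\boldsymbol\varepsilon)$ and

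$$(Z_{j1},\dots,Z_{jK},Y_j)^{\mathrm T}=(\mathbf E^{\mathrm T}\mathbf E)^{-1/2}\mathbf E^{\mathrm T}\mathbf g_j.$$

These variables are independent standard normals, independent of $\mathbf E$, $\mathcal W$ and the labels. We have $\|\mathbf E^{\mathrm T}\mathbf E/n-\mathbf I\|=O_P(\sqrt{K/n})$. A Gaussian union bound given $\mathbf E$ shows that they differ from the entries of $\mathbf E^{\mathrm T}\mathbf g_j/\sqrt n$ by $O_P(\sqrt{KL/n})$, uniformly.

Let $f_{\mathcal W}$ be the density of the data given $\mathcal W$, averaged over the labels. Given the strong columns, it factors into one term for each other column and one for the response. Since $K=1$ or $t_1=0$, the likelihood ratio of column $j$ being a signal rather than a competitor is

$$\frac1K\sum_{l\le K}\exp\Big\{\frac{\mu_1}{\sqrt n}\mathbf x_l^{\mathrm T}\Big(\mathbf x_j-\frac{t_1\mathbf x_l}{\sqrt n}\Big)-\frac{\mu_1^2\|\mathbf x_l\|_2^2}{2n}\Big\}.$$

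Each exponent equals $\mu_1Z_{jl}+\mu_1^21\{j\in\mathcal W,\,l=l_j\}-\mu_1^2/2+o_P(1)$.

Let $\mathcal W^{ij}$ result from exchanging $i\in\mathcal W$ with $j\in\mathcal I\setminus\mathcal W$. We have $\mathbf x_j-\mathbf x_i=\mathbf g_j-\mathbf g_i-\mu_1\mathbf x_{l_i}/\sqrt n$. The response therefore contributes the log likelihood ratio

$$\frac{\mu_2}{\sqrt n}\boldsymbol\varepsilon^{\mathrm T}(\mathbf x_j-\mathbf x_i)-\frac{\mu_2^2}{2n}\|\mathbf x_j-\mathbf x_i\|_2^2=\mu_2(Y_j-Y_i)-\mu_2^2+o_P(1).$$

All these remainders are uniformly $O_P(L\sqrt{K/n}+\sqrt{L^3/n})=o_P(1)$. Hence, uniformly in $i$ and $j$,

$$\frac{f_{\mathcal W^{ij}}}{f_{\mathcal W}}=e^{o_P(1)}\frac{F_j}{T_i+T_i'}, \tag{15}$$

where

$$F_j=\sum_{l\le K}e^{\mu_1Z_{jl}+\mu_2Y_j},\qquad T_i=e^{\mu^2+\mu_1Z_{il_i}+\mu_2Y_i},\qquad T_i'=e^{\mu_2^2+\mu_2Y_i}\sum_{l\ne l_i}e^{\mu_1Z_{il}}.$$

*Step 4: the competitors outweigh one signal.* Let $(c_1,c_2)=\boldsymbol\mu/\mu$, $M=r-w_0\ge r/3$ and $F=\sum_{j\in\mathcal I\setminus\mathcal W}F_j$.

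Apply Lemma 6.4, with one label, to $(-Z_{il_i},-Y_i)_{i\in\mathcal W}$. It gives an index $i$, chosen from these variables alone, such that

$$Z_{il_i}\le-c_1\ell(w)+O_P(1),\qquad Y_i\le-c_2\ell(w)+O_P(1).$$

Consequently,

$$\log T_i\le\mu\{\mu-\ell(w)+o_P(\Lambda)\}. \tag{16}$$

Next apply Lemma 6.4 to the competitors, with $z_1=c_1\ell(KM)$ and $z_2=\{c_2\ell(KM)\}\wedge\ell(M)$. In cases (i) and (ii), $z_2=c_2\ell(KM)$. In case (iii), (14) gives

$$z_1\ge c_1\{\mu-\ell(w)\}\ge\mu_1-\ell(w)\ge\ell(K)-o(\Lambda).$$

Then $c_2^2\ell(KM)^2=\ell(K)^2+\ell(M)^2-z_1^2\le\ell(M)^2+o(\Lambda^2)$, so $z_2=c_2\ell(KM)-o(\Lambda)$. In every case,

$$\log F\ge\mu\{\ell(Kr)-o_P(\Lambda)\}.$$

With (14) and (16), this shows that $T_i/F\to0$ in probability.

We claim the same for $T_i'/F$. In case (i), $T_i'=0$. In case (ii), $T_i'$ is independent of the $F_j$ and stochastically smaller than each of them. Exchangeability then gives $E\{T_i'/(T_i'+F)\}\le1/(M+1)\to0$.

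In case (iii), put $\lambda=\mu_1\wedge\ell(K)$, so that $\lambda\ge1$ and $\lambda=(1-o(1))\ell(K)$. Since $\mu_1/\lambda\ge1$, Markov's inequality gives

$$\log\sum_{l\ne l_i}e^{\mu_1Z_{il}}\le\frac{\mu_1}{\lambda}\log\sum_{l\ne l_i}e^{\lambda Z_{il}}\le\frac{\mu_1}{\lambda}\{\ell(K)^2+O_P(1)\}=\mu_1\{\ell(K)+o_P(\Lambda)\}.$$

Now $\ell(K)\le\mu_1-c_1\ell(w)+o(\Lambda)$. Together with the bound on $Y_i$, this shows that $T_i'$ also satisfies (16), which proves the claim.

*Step 5: conclusion.* By (15) and Step 4, $\sum_jf_{\mathcal W^{ij}}/f_{\mathcal W}\to\infty$ in probability. The prior is uniform, so the posterior probability $\Pi(\mathcal W)$ of the true set tends to zero in probability. For every estimator and every $u>0$,

$$P(\hat{\mathcal S}=\mathcal W)\le E\big[\Pi(\hat{\mathcal S})1\{\Pi(\hat{\mathcal S})\le u\}\big]+P\{\Pi(\mathcal W)>u\}\le u+o(1).$$

The $o(1)$ term does not depend on the estimator. The worst-case probability of success is at most this prior average. □

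**Proof of Corollary 3.3.** The conditions (3) for $r\le m$ reduce to the first line of (2), and the conditions (4) for $r\le s$ reduce to the second. The remaining indices give the third line. Take $r_0=m\wedge s$. □

**Proof of Proposition 3.4.** By (7) and $L=o(n^\xi)$, thresholding the sample covariance matrix at $C_0n^{(\xi-1)/2}/2$ returns the graph with high probability. It suffices to analyze the rule that uses the true graph. Let $\mathcal N\subseteq\mathcal J$ be the set of neighbors of $\mathcal S_1$, and note that $k\le n$ and $m_0\le n^2$.

Put $\eta=\tau/10$ and $g=\lceil2/(1-\xi)\rceil$. Split the pilot sample into $g+2$ nearly equal batches. One batch gives $\hat{\boldsymbol\beta}$, and $\|\boldsymbol\Delta_0\|_2=o_P(\sigma)$ by Lemma 2.1.

For $j\in\mathcal N$, restrict all matrices to the component of $j$, which supports $\boldsymbol\omega_j$. Let $\boldsymbol\Sigma+\mathbf H_t$, for $0\le t\le g$, be the sample covariance matrices of the other batches, and put $\mathbf M=(\boldsymbol\Sigma+\mathbf H_0)^{-1}$. Apply classical iterative refinement, with a fresh batch at each step:

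$$\mathbf u_0=\mathbf 0,\qquad\mathbf u_t=\mathbf u_{t-1}+\mathbf M\{\mathbf e_j-(\boldsymbol\Sigma+\mathbf H_t)\mathbf u_{t-1}\},\qquad\hat{\boldsymbol\omega}_j=\mathbf u_g.$$

Since $\mathbf I-\mathbf M\boldsymbol\Sigma=\mathbf M\mathbf H_0$,

$$\boldsymbol\Delta_j=-(\mathbf M\mathbf H_0)^g\boldsymbol\omega_j-\sum_{t=1}^g(\mathbf M\mathbf H_0)^{g-t}\mathbf M\mathbf H_t\mathbf u_{t-1}. \tag{17}$$

Apply (6) on a $1/4$-net of the unit sphere of each component. With high probability, $\|\mathbf H_t\|\le Cn^{(\xi-1)/2}$ for all batches and all these components. Thus $\max_{j\in\mathcal N}\|\boldsymbol\Delta_j\|_2=o_P(1)$, and the first term of (17) has norm $O(1/n)$.

After multiplication by $\boldsymbol\Delta_0^{\mathrm T}\boldsymbol\Sigma$, each other term of (17) is a bilinear form in $\mathbf H_t$ whose vectors are independent of batch $t$. Applying (7) to that batch, with $m_0$ pairs, gives

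$$\max_{j\in\mathcal N}\sqrt n\,|\boldsymbol\Delta_0^{\mathrm T}\boldsymbol\Sigma\boldsymbol\Delta_j|=o_P\{\sigma\ell(2m_0)\}.$$

The other remainders in (8), and the truncation error, have the same order by (7). The denominators of $B_j$ are consistent as in Lemma 6.1. Hence, with high probability, $|B_j-B_j^*|\le\delta_n\{\ell(2m_0)+B_j^*\}$ on $\mathcal N$.

By Lemma 6.2(a), with high probability,

$$\max_{j\in\mathcal N}|\zeta_j|\le(1+\eta/2)\ell(m_0)+h/2,\qquad\max_{j\in\mathcal S_{\rm WBC}}|\zeta_j|\le(1+\eta/2)\ell(w)+h/2.$$

Since $\sqrt{N/n}\,(1+\tau)\ge1+8\eta$, the set $\{j\in\mathcal N:B_j>(1+\eta)\ell(m_0)+h\}$ equals $\mathcal S_{\rm WBC}$ on these events. □
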